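# Anchored Momentum Accelerates Non-IID Federated Learning under Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum allows federated learning to converge on non-convex problems with arbitrarily heterogeneous data. With $S$ of $N$ clients per round and $K$ stochastic gradients per client, Cheng et al. (2024) find an $\epsilon$-stationary point in $O\big(\frac{L\Delta\sigma^2}{SK\epsilon^4}+(1+\frac{N^{2/3}}{S})\frac{L\Delta}{\epsilon^2}\big)$ rounds. This bound charges the same price $L$ for positive and negative curvature. We show that positive curvature is much cheaper. If the curvature of each local objective lies in $[-\ell,L]$, a new momentum variant of SCAFFOLD needs

$$O\Big(\frac{\ell\Delta\sigma^2}{SK\epsilon^4}+\Big(1+\frac{\sqrt N}{S}\Big)\frac{\sqrt{L\ell}\,\Delta}{\epsilon^2}\Big)$$

rounds, up to initialization and a lower-order noise term. Since $\ell=L$ is always valid, no assumption is added. We prove that this bound is optimal among zero-respecting algorithms for every ratio $L/\ell$, every cohort size and every number of local steps. To our knowledge, the result is new even for finite sums with exact gradients, where it closes the gap left by Zhou and Gu (2019) for $L/N\ll\ell\ll L$.

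## 1 Introduction

Federated learning (FL) trains one model on data that remain with many clients (McMahan et al., 2017). Three obstacles shape its algorithms: communication is slow, few clients are available in each round, and their data distributions may be very different.

FedAvg addresses the first obstacle with local computation. SCAFFOLD (Karimireddy et al., 2020) addresses the other two with control variables. Cheng et al. (2024) add momentum to both methods and prove, with no bound on data heterogeneity, that

$$R\lesssim \frac{L\Delta\sigma^2}{SK\epsilon^4}+\Big(1+\frac{N^{2/3}}{S}\Big)\frac{L\Delta}{\epsilon^2}\tag{1}$$

rounds give $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. This is their Theorem 3 for SCAFFOLD-M. The case $S=N$ is the rate in their Theorem 1 for FedAvg-M.

Bound (1) does not improve when the objectives are nearly convex, although this is where momentum is classically most useful. A convex loss with a small non-convex regularizer is a typical example. Known accelerated finite-sum methods for such problems use exact gradients and visit every component in each proximal step. Both requirements are costly in FL, and we remove them.

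### 1.1 Main results and contributions

Let $-\ell$ bound the curvature of each local objective from below, and let $-\mu$ do the same for their average, with $\mu\le\ell\le L$. Set

$$\chi=\sqrt N/S\ \text{ if }S<N,\qquad \chi=0\ \text{ if }S=N.$$

- **Faster convergence.** SCAFFOLD with anchored momentum (SCAFFOLD-AM) has leading round complexity
$$\frac{\mu\Delta\sigma^2}{SK\epsilon^4}+\big(\sqrt{L\mu}+\chi\sqrt{L\ell}\big)\frac{\Delta}{\epsilon^2}.$$
These terms contain no logarithms. Neither bounded heterogeneity nor sample-wise smoothness is needed (Theorem 2).
- **Optimality.** For zero-respecting algorithms, the first two terms are always necessary. The third is necessary whenever $\mu\ge\min\{\ell,\sqrt{L\ell/N}\}$, and in particular when $\mu=\ell$ (Theorem 3).

**Table 1.** Leading round complexities for $\mu=\ell$, written as $A_1\frac{\Delta\sigma^2}{SK\epsilon^4}+A_2\frac{\Delta}{\epsilon^2}$. Initialization is omitted. "Exact" marks bounds stated for $\sigma=0$.

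| Algorithm | Cohort | $A_1$ | $A_2$ |
|---|---|---|---|
| SCAFFOLD (Karimireddy et al., 2020) | any | $L$ | $(N/S)^{2/3}L$ |
| FedAvg-M (Cheng et al., 2024) | $S=N$ | $L$ | $L$ |
| SCAFFOLD-M (Cheng et al., 2024) | any | $L$ | $(1+N^{2/3}/S)L$ |
| DASHA-PP (Tyurin and Richtárik, 2023); RG-SAGA (Jiang et al., 2025) | any | exact | $(1+\sqrt N/S)L$ |
| Natasha (Allen-Zhu, 2017b) | $S=1$ | exact | $N^{2/3}(L\ell^2)^{1/3}$ |
| RapGrad (Lan and Yang, 2019) | $S=1$ | exact | $\tilde O(N\ell+\sqrt{NL\ell})$ |
| **SCAFFOLD-AM (Theorem 2)** | any | $\ell$ | $(1+\sqrt N/S)\sqrt{L\ell}$ |
| **Lower bound (Theorem 3)** | any | $\ell$ | $(1+\sqrt N/S)\sqrt{L\ell}$ |

### 1.2 Related work

**FL with client sampling.** With exact gradients, the factor $1+\sqrt N/S$ is attained by combining a SAGA table (Defazio et al., 2014) with recursive gradient differences (Tyurin and Richtárik, 2023; Jiang et al., 2025). Our control variables belong to this family. The stochastic variant of DASHA-PP requires mean-squared smoothness of the samples. Other works exploit Hessian similarity (Jiang et al., 2025; Tovmasyan et al., 2026). Here the local Hessians may differ by order $L$.

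**Optimization with small negative curvature.** On one machine, $\sqrt{L\mu}\Delta/\epsilon^2$ is known for exact gradients (Carmon et al., 2018; Lan et al., 2023). The noise term $\mu\Delta\sigma^2/\epsilon^4$ is known up to logarithms (Allen-Zhu, 2018a). We do not claim either term alone as new. Our contribution is the sampling term and its attainment together with the other two. For finite sums, the closest upper bounds are in Table 1.

**Momentum.** Our update combines Nesterov's momentum with a version of the negative momentum of Katyusha (Allen-Zhu, 2017a), which Zhou et al. (2019) adapted to SAGA. Our potential extends the Hamiltonian of Jin et al. (2018). Mai and Johansson (2020) analyze stochastic momentum for weakly convex functions.

**Lower bounds.** Arjevani et al. (2023) settle the cost of gradient noise. For components with curvature in $[-\ell,L]$, Zhou and Gu (2019) prove $\Omega(\min\{\sqrt{NL\ell},L\}\Delta/\epsilon^2)$ gradient evaluations. Peng et al. (2026) prove the tight bound for $\ell=L$, for all randomized algorithms. From them we borrow the idea of a gate that opens only after a constant fraction of the components has been consulted.

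## 2 Problem setup

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, starting from a point with $f(x^0)-f^*\le\Delta$, where $f^*=\inf f$. A function is *$a$-weakly convex* if adding $\frac a2\|\cdot\|^2$ makes it convex. The symbol $\lesssim$ hides universal constants only.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Lower curvature).** Each $f_i$ is $\ell$-weakly convex and $f$ is $\mu$-weakly convex, where $0<\mu\le\ell\le L$.

**Assumption 3 (Stochastic gradient).** A query to client $i$ at $x$ uses fresh randomness and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$.

Assumptions 1 and 3 are those behind (1). They imply Assumption 2 with $\mu=\ell=L$.

A *minibatch gradient* is the average of $K$ queries at one point. A *sweep* collects one minibatch gradient from every client at a common point. SCAFFOLD-M also begins by visiting every client. A sweep takes $\lceil N/S\rceil$ rounds if the server chooses the cohorts. Under uniform sampling, its expected length is at most $\sum_{r\ge0}\min\{1,N(1-S/N)^r\}\le 1+\frac NS(1+\ln N)$.

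## 3 Accelerating SCAFFOLD with anchored momentum

### 3.1 SCAFFOLD with anchored momentum

**Algorithm.** Let $\mathrm{Geo}(a)$ be the law with mass $a(1-a)^{j-1}$ at $j=1,2,\dots$. Put $x^r=x^0$ for $r<0$. The server keeps moving averages of its past models,

$$\bar x_a^r=\sum_{j\ge1}a(1-a)^{j-1}x^{r-j},\qquad\text{so that}\qquad \bar x_a^{r+1}=(1-a)\bar x_a^r+ax^r.$$

We call them *anchors*. We fix $c_0=10^{-8}$ and make no attempt to optimize constants.

> **Algorithm 1: SCAFFOLD-AM$(x^0,\lambda,m,T)$**
>
> Set $\beta=1/m$, $\gamma=c_0\beta/\lambda$, $\eta=8\gamma\beta$, $p=S/N$, $\omega=\max\{p,\beta\}$, $q=\sqrt{p\omega}$ and $R=2mT$.
>
> Obtain $c_1^0,\dots,c_N^0$ from a sweep at $x^0$. Set $c^0=\frac1N\sum_ic_i^0$, $g^0=0$ and $z^0=x^0$.
>
> For $r=0,\dots,R-1$:
>
> 1. Sample a uniformly random set $\mathcal S_r$ of $S$ clients.
> 2. For each $i\in\mathcal S_r$, draw an independent lag $J_i\sim\mathrm{Geo}(q)$. Client $i$ computes minibatch gradients $y_i^r$ at $x^r$ and $\tilde y_i^r$ at $x^{r-J_i}$, and sets
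> $$c_i^{r+1}=\tilde y_i^r+\tfrac qp(y_i^r-\tilde y_i^r).$$
> The other clients keep $c_i^{r+1}=c_i^r$.
> 3. The server sets $c^{r+1}=c^r+\frac1N\sum_{i\in\mathcal S_r}(c_i^{r+1}-c_i^r)$ and
> $$v^r=c^r+\tfrac1q(c^{r+1}-c^r),\qquad g^{r+1}=(1-\beta)g^r+\beta v^r,\qquad z^{r+1}=x^r-\eta v^r,$$
> $$x^{r+1}=z^{r+1}-\gamma g^{r+1}+\tfrac\beta4(\bar x_\beta^{r+1}-z^{r+1})+\tfrac\omega4(\bar x_\omega^{r+1}-z^{r+1}).$$
>
> Return $\hat x=x^{\hat r}$ with $\hat r$ uniform on $\{0,\dots,R/2-1\}$.

Each sampled client makes at most $2K$ queries and uploads one vector. It spends its queries on minibatches and does not update a local model. If $\beta\le p$, then $q=p$, the lagged query is unnecessary, and $v^r$ is the usual SAGA estimator. Otherwise the server must retain past models.

**Convergence property.** We first measure progress by the decrease that one exact proximal step would give:

$$\mathrm{Gap}_\lambda(x)=f(x)-\min_w\big\{f(w)+2\lambda\|w-x\|^2\big\}.$$

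**Theorem 1.** *Let Assumptions 1 and 3 hold. Suppose each $f_i$ is $\ell$-weakly convex and $f$ is $\lambda$-weakly convex, with $\ell,\lambda\in(0,L]$. If $T\ge1$ and $m$ are integers with*

$$m\ge M(L,\lambda):=4\sqrt{L/\lambda}+\chi\sqrt{L(\ell+\lambda)}/\lambda,$$

*then Algorithm 1 satisfies, for a universal constant $C_0$,*

$$\mathbb E\,\mathrm{Gap}_\lambda(\hat x)\le C_0\Big(\frac{f(x^0)-f^*}{T}+\frac{\sigma^2}{\lambda SKm}\Big).$$

The proof is in Appendix B.1.

**Intuition on the anchors.** The analysis of Cheng et al. takes $\gamma\asymp\beta/L$, whereas we take $\gamma\asymp\beta/\lambda$. Faster movement makes the control variables staler. The staleness caused by positive curvature is bounded by a Bregman divergence between past and present models. Pulling toward an anchor puts this same divergence into the descent inequality with a negative sign, which absorbs it.

**Intuition on the lag.** Without sample-wise smoothness, a gradient difference has noise of order $\sigma^2/K$ however close its two points are. Short lags accumulate too much of this noise, and long lags increase the sampling variance. The choice $q=\sqrt{p\omega}$ balances the two.

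### 3.2 Restarted SCAFFOLD with anchored momentum

**Algorithm.** Converting $\mathrm{Gap}_\mu$ directly into a gradient bound would lose a factor $L/\mu$. We avoid the loss with the recursive regularization of Allen-Zhu (2018a); see also Foster et al. (2019).

> **Algorithm 2: Restarted SCAFFOLD-AM**
>
> Set $H=\lfloor\log_2(L/\mu)\rfloor$, $\lambda_k=2^k\mu$, $\hat x_0=x^0$ and $f_i^{(0)}=f_i$.
>
> For $k=0,\dots,H$, run SCAFFOLD-AM$(\hat x_k,\lambda_k,m_k,T_k)$ on $\{f_i^{(k)}\}$ to obtain $\hat x_{k+1}$, and set
> $$f_i^{(k+1)}=f_i^{(k)}+2\lambda_k\|\cdot-\hat x_{k+1}\|^2.$$
>
> Return $\hat x_{H+1}$.

With $V=\sigma^2/(SK\epsilon^2)$, the parameters are

$$\begin{aligned}T_0&=\lceil\mu\Delta/\epsilon^2\rceil,& m_0&=\lceil M(9L,\mu)+V\rceil,\\ T_k&=\lceil8C_0\rceil,& m_k&=\lceil M(9L,\lambda_k)+H^2V\rceil\qquad(k\ge1).\end{aligned}\tag{2}$$

**Convergence property.** The following is our main result. Its proof is in Appendix B.2.

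**Theorem 2.** *Let Assumptions 1–3 hold and $0<\epsilon^2\le\mu\Delta$. Algorithm 2 returns a point with $\mathbb E\|\nabla f(\hat x_{H+1})\|^2\lesssim\epsilon^2$. It uses $H+1$ sweeps and*

$$R\lesssim\frac{\mu\Delta\sigma^2}{SK\epsilon^4}+\big(\sqrt{L\mu}+\chi\sqrt{L\ell}\big)\frac{\Delta}{\epsilon^2}+\frac{H^3\sigma^2}{SK\epsilon^2}\tag{3}$$

*further rounds. No sweep is needed when $S=N$.*

The condition on $\epsilon$ is harmless. If $\mu\Delta<\epsilon^2\le L\Delta$, raise $\mu$, and $\ell$ if necessary, to $\epsilon^2/\Delta$. If $\epsilon^2>L\Delta$, return $x^0$, since $\|\nabla f(x^0)\|^2\le2L\Delta$.

**Comparison with FedAvg-M and SCAFFOLD-M.** Because $H^3\lesssim L/\mu\le L\Delta/\epsilon^2$, bound (3) never exceeds (1) by more than a constant factor. The three terms of (1) improve by the respective factors

$$L/\mu,\qquad\sqrt{L/\mu},\qquad N^{1/6}\sqrt{L/\ell}.$$

The first two gains depend only on the curvature of the average, even if individual clients are very non-convex. The price is $H$ additional sweeps. When $\mu=\ell=L$, we have $H=0$, and $N^{2/3}$ still falls to $\sqrt N$.

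**Comparison with finite-sum methods.** Take $S=1$, $\sigma=0$ and $\mu=\ell$. The coefficient $\sqrt{NL\ell}$ is of smaller order than every earlier entry of Table 1 throughout $1\ll L/\ell\ll N$. At $L/\ell=N^{1/4}$, the best earlier entry is $N^{3/4}\ell$ and ours is $N^{5/8}\ell$.

## 4 Optimality of anchored momentum

**Algorithm class.** In each round, an algorithm contacts any $S$ clients of its choice, and each makes up to $K$ adaptive queries. A client sees all answers from earlier rounds and its own answers from the current round. The algorithm is *zero-respecting* if $x^0=0$ and every query, as well as the output, is supported on coordinates that were nonzero in some answer already seen. This class contains FedAvg-M, SCAFFOLD-M and Algorithm 2, the last with $2K$ in place of $K$.

**Theorem 3.** *Let $N\ge2$ and $\bar\mu=\min\{\ell,\sqrt{L\ell/N}\}$. There is a universal $c>0$ such that the following holds for $\epsilon^2\le c\min\{\mu,\bar\mu\}\Delta$. If an $R$-round zero-respecting algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ under Assumptions 1–3 in every dimension, then*

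$$R\gtrsim\frac{\mu\Delta\sigma^2}{SK\epsilon^4}+\frac{\sqrt{L\mu}\,\Delta}{\epsilon^2}+\mathbf 1\{\mu\ge\bar\mu\}\frac{\sqrt N}{S}\frac{\sqrt{L\ell}\,\Delta}{\epsilon^2}.$$

The proof is in Appendix C.

**Comparison with the upper bound.** The leading terms of (3) are optimal if $S=N$ or $\mu\ge\bar\mu$. Adaptive local steps cannot improve them. We do not claim that the sampling term is optimal for $\mu<\bar\mu$. In that range, Katyusha X (Allen-Zhu, 2018b) can be faster when $S=1$ and gradients are exact.

## 5 Conclusion

Anchored momentum accelerates FL under client sampling, gradient noise and unbounded heterogeneity. Negative curvature alone governs the leading noise term. The geometric mean of the two curvature bounds governs communication. Two questions remain open here: the optimal sampling term for $\mu<\bar\mu$, and the extension of Theorem 3 beyond zero-respecting algorithms. The method needs the problem constants, and we have not evaluated it experimentally.

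## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017a.
- Z. Allen-Zhu. Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter. ICML, 2017b.
- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018a.
- Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018b.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. Math. Program., 2020 and 2021.
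- Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.
- A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
- X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.
- C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
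- G. Lan, Y. Yang. Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization. SIAM J. Optim., 2019.
- V. Mai, M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. ICML, 2020.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
- A. Tyurin, P. Richtárik. A computation and communication efficient method for distributed nonconvex problems in the partial participation setting. NeurIPS, 2023.
- D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
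- K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. AISTATS, 2019.

## A Preliminaries of proofs

Appendices A and B.1 work under the hypotheses of Theorem 1, with $\Delta=f(x^0)-f^*$. The parameter choices give

$$\beta\le\tfrac14,\qquad\eta L\le\tfrac12,\qquad\gamma\lambda=c_0\beta,\qquad\chi^2(\gamma\beta L+\gamma^2L\ell)\le c_0.\tag{4}$$

Let $\mathbb E_r$ denote expectation conditional on everything before round $r$. For a random sequence, write $\|w^r\|_R^2=\frac1R\sum_{r=0}^{R-1}\mathbb E\|w^r\|^2$, with $r$ a dummy index. If $w^r=0$ for $r<0$, then $\|w^{r-j}\|_R\le\|w^r\|_R$ for $j\ge0$. All second moments below are finite, by induction on $r$.

Define

$$\nu_j=\tfrac14\beta^2(1-\beta)^{j-1}+\tfrac14\omega^2(1-\omega)^{j-1}\quad(j\ge1),\qquad\tau=\sum_j\nu_j\le\tfrac12.$$

The law $\mathrm{Geo}(a)$ has mean $1/a$ and second moment at most $2/a^2$. Hence $\sum_jj\nu_j=\frac12$ and $\sum_jj^2\nu_j\le1/\beta$. For every $r\ge0$, the model update reads

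$$x^r=(1-\tau)z^r+\sum_j\nu_jx^{r-j}-\gamma g^r.\tag{5}$$

Put $u_i^r=\nabla f_i(x^r)$ and $u^r=\nabla f(x^r)$. Split the estimator as $v^r=u^r+b^r+n^r$, where $b^r=\mathbb E_rv^r-u^r$ is its bias and $\mathbb E_rn^r=0$. By weak convexity,

$$B(w,x):=f(w)-f(x)-\langle\nabla f(x),w-x\rangle+\lambda\|w-x\|^2\ge0.$$

We use the auxiliary quantities

$$G=\|g^r\|_R,\qquad X=\|x^r-x^{r-1}\|_R,\qquad\mathcal E=\|b^r\|_R^2+\beta\|n^r\|_R^2,$$

$$B_j=\frac1R\sum_{r=0}^{R-1}\mathbb EB(x^{r-j},x^r),\qquad\mathcal B=\sum_j\nu_jB_j,\qquad\Psi=G^2+\frac{\mathcal B}\gamma.$$

The triangle inequality gives $\|x^r-x^{r-j}\|_R\le jX$.

**Lemma 4.** *For all $w,x$,*
$$\frac1N\sum_i\|\nabla f_i(w)-\nabla f_i(x)\|^2\le8LB(w,x)+6L\ell\|w-x\|^2.$$

*Proof.* The function $\tilde f_i=f_i+\frac\ell2\|\cdot\|^2$ is convex and $2L$-smooth. Therefore

$$\|\nabla\tilde f_i(w)-\nabla\tilde f_i(x)\|^2\le4L\big(\tilde f_i(w)-\tilde f_i(x)-\langle\nabla\tilde f_i(x),w-x\rangle\big).$$

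The average of the bracket over $i$ is at most $B(w,x)+\frac\ell2\|w-x\|^2$. Finish with $\ell\le L$ and
$$\|\nabla f_i(w)-\nabla f_i(x)\|^2\le2\|\nabla\tilde f_i(w)-\nabla\tilde f_i(x)\|^2+2\ell^2\|w-x\|^2.\qquad∎$$

**Lemma 5.** *Let $Y_1,\dots,Y_N$ be independent random vectors, independent of a uniformly random set $\mathcal S$ of size $S<N$. The variance of $\sum_{i\in\mathcal S}Y_i$ is at most $p\sum_i\mathbb E\|Y_i\|^2$.*

*Proof.* Conditioning on $\mathcal S$ shows that the variance equals $p\sum_i\mathrm{Var}(Y_i)+\mathrm{Var}(\sum_{i\in\mathcal S}\mathbb EY_i)$. The indicators of $\mathcal S$ have covariance matrix $p\frac{N-S}{N-1}(I-\frac1N\mathbf 1\mathbf 1^\top)\preceq pI$. So the second term is at most $p\sum_i\|\mathbb EY_i\|^2$. ∎

**Lemma 6.** *Let $\phi\ge0$ satisfy $\phi(j+k)\le\phi(j)+\phi(k)$, and put $D_a=\mathbb E_{J\sim\mathrm{Geo}(a)}\phi(J)^2$. If $0<q\le\omega\le1$, then $D_q\le2(\omega/q)^2D_\omega$.*

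*Proof.* Keep each success of a Bernoulli$(\omega)$ sequence with probability $q/\omega$. This represents a $\mathrm{Geo}(q)$ variable as $J_1+\dots+J_Z$, with independent $J_k\sim\mathrm{Geo}(\omega)$ and $Z\sim\mathrm{Geo}(q/\omega)$. Since $\phi(\sum_{k\le Z}J_k)^2\le Z\sum_{k\le Z}\phi(J_k)^2$, we get $D_q\le\mathbb E[Z^2]D_\omega$. ∎

## B SCAFFOLD with anchored momentum

### B.1 SCAFFOLD-AM

**Lemma 7.** *We have $X\le34\gamma G$ and $\|x^r-z^r\|_R\le50\gamma G$.*

*Proof.* Set $g^{-1}=0$. For $r\ge0$,
$$z^r-x^{r-1}=-8\gamma\big(g^r-(1-\beta)g^{r-1}\big),$$
so $\|z^r-x^{r-1}\|_R\le16\gamma G$. By (5),

$$x^r-x^{r-1}=(1-\tau)(z^r-x^{r-1})+\sum_j\nu_j(x^{r-j}-x^{r-1})-\gamma g^r.$$

Thus $X\le17\gamma G+X/2$, which is the first claim. The second follows from the triangle inequality. ∎

**Lemma 8.** *We have $\Psi\le\frac{12\Delta}{\gamma R}+24\mathcal E$.*

*Proof.* For every $w$,
$$f(x^r)=f(w)+\langle u^r,x^r-w\rangle-B(w,x^r)+\lambda\|w-x^r\|^2.$$
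Average this identity with weight $1-\tau$ on $z^r$ and weight $\nu_j$ on $x^{r-j}$. Using (5) and $B\ge0$,

$$f(x^r)-(1-\tau)f(z^r)-\sum_j\nu_jf(x^{r-j})\le-\gamma\langle u^r,g^r\rangle-\sum_j\nu_jB(x^{r-j},x^r)+\lambda W_r,\tag{6}$$

where $W_r=\|x^r-z^r\|^2+\sum_j\nu_j\|x^r-x^{r-j}\|^2$.

Smoothness, $\eta L\le\frac12$ and $-2\langle u,u+b\rangle\le\|b\|^2-\|u+b\|^2$ give

$$\mathbb E_rf(z^{r+1})-f(x^r)\le-\tfrac\eta4\|u^r+b^r\|^2+\tfrac\eta2\|b^r\|^2+\tfrac\eta4\mathbb E_r\|n^r\|^2.\tag{7}$$

Expanding the momentum update and using $\beta\le\frac14$,

$$\begin{aligned}\frac{\mathbb E_r\|g^{r+1}\|^2-\|g^r\|^2}{2\beta}-\langle u^r,g^r\rangle&=\langle g^r,b^r\rangle-\|g^r\|^2+\tfrac\beta2\|u^r+b^r-g^r\|^2+\tfrac\beta2\mathbb E_r\|n^r\|^2\\&\le-\tfrac14\|g^r\|^2+\tfrac12\|b^r\|^2+\beta\|u^r+b^r\|^2+\tfrac\beta2\mathbb E_r\|n^r\|^2.\end{aligned}\tag{8}$$

Define the nonnegative potential

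$$P_r=(1-\tau)\big(f(z^r)-f^*\big)+\sum_{j\ge1}\Big(\sum_{k\ge j}\nu_k\Big)\big(f(x^{r-j})-f^*\big)+\frac{\gamma}{2\beta}\|g^r\|^2.$$

It satisfies $P_0\le\frac32\Delta$. From $r$ to $r+1$, its middle term changes by $\tau f(x^r)-\sum_j\nu_jf(x^{r-j})$.

Add (6), $(1-\tau)$ times (7), and $\gamma$ times (8). The coefficient of $\|u^r+b^r\|^2$ is $\gamma\beta-(1-\tau)\eta/4\le0$. Therefore

$$\mathbb E_rP_{r+1}-P_r\le-\tfrac\gamma4\|g^r\|^2-\sum_j\nu_jB(x^{r-j},x^r)+\lambda W_r+3\gamma\big(\|b^r\|^2+\beta\mathbb E_r\|n^r\|^2\big).$$

By Lemma 7 and (4),

$$\frac\lambda R\sum_r\mathbb EW_r\le\lambda\Big(50^2+\frac{34^2}{\beta}\Big)\gamma^2G^2\le1800c_0\gamma G^2\le\frac\gamma8G^2.$$

Summing over $r$ yields $\frac\gamma8G^2+\mathcal B\le\frac{3\Delta}{2R}+3\gamma\mathcal E$. Multiply by $8/\gamma$. ∎

**Lemma 9.** *We have $\mathcal E\le\frac{66\beta\sigma^2}{SK}+\frac{\Psi}{100}$.*

*Proof.* If $S=N$, then $v^r=\frac1N\sum_iy_i^r$ and $\mathcal E\le\beta\sigma^2/(NK)$. Assume $S<N$, and put

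$$\phi(j)^2=\frac1N\sum_i\|u_i^r-u_i^{r-j}\|_R^2.$$

The triangle inequality and the shift property of $\|\cdot\|_R$ make $\phi$ subadditive. Define $D_a$ as in Lemma 6, and let $Y=2\sigma^2/K+D_q$.

*Step 1: individual control variables.* For the analysis, generate $J_i,y_i^r,\tilde y_i^r$ for all clients, independently of $\mathcal S_r$. Let $I_i=\mathbf 1\{i\in\mathcal S_r\}$ and

$$\bar u_i^r=\sum_jq(1-q)^{j-1}u_i^{r-j}=\mathbb E_r\tilde y_i^r,\qquad e_i^r=c_i^r-\bar u_i^r,$$

$$t_i^r=\tfrac qp(y_i^r-u_i^r)+\tfrac qp(u_i^r-\bar u_i^r)-\big(\tfrac qp-1\big)(\tilde y_i^r-\bar u_i^r).$$

Then

$$c_i^{r+1}-c_i^r=I_i(t_i^r-e_i^r),\qquad p\,\mathbb E_rt_i^r=q(u_i^r-\bar u_i^r)=\bar u_i^{r+1}-\bar u_i^r.\tag{9}$$

The three summands of $t_i^r$ are conditionally orthogonal, and $q\ge p$. For $J\sim\mathrm{Geo}(q)$,
$$\|u_i^r-\bar u_i^r\|^2+\mathbb E_J\|u_i^{r-J}-\bar u_i^r\|^2=\mathbb E_J\|u_i^r-u_i^{r-J}\|^2.$$
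Consequently $\frac1N\sum_i\|t_i^r\|_R^2\le(q/p)^2Y$.

By (9), $e_i^{r+1}=(1-I_i)e_i^r+(I_it_i^r-p\mathbb E_rt_i^r)$. Hence

$$\begin{aligned}\mathbb E_r\|e_i^{r+1}\|^2&\le(1-p)\|e_i^r\|^2-2p(1-p)\langle e_i^r,\mathbb E_rt_i^r\rangle+p\mathbb E_r\|t_i^r\|^2\\&\le(1-\tfrac p2)\|e_i^r\|^2+3p\mathbb E_r\|t_i^r\|^2.\end{aligned}$$

Unrolling gives $\|e_i^r\|_R^2\le\sigma^2/K+6\|t_i^r\|_R^2$. Thus $\frac1N\sum_i\|e_i^r\|_R^2\le7(q/p)^2Y$.

*Step 2: noise and bias.* By (9) and Lemma 5,

$$\|n^r\|_R^2\le\frac{p}{q^2N^2}\sum_i\|t_i^r-e_i^r\|_R^2\le\frac{16Y}{S}.$$

Let $e^r=\frac1N\sum_ie_i^r$. Averaging (9) over clients gives

$$b^r=(1-p/q)e^r,\qquad e^{r+1}=(1-p)e^r+qn^r.$$

If $\beta\le p$, then $q=p$ and $b^r=0$. If $\beta>p$, then $q^2/p=\beta$ and $1/N\le\beta/S$. Unrolling $\mathbb E\|e^{r+1}\|^2\le(1-p)\mathbb E\|e^r\|^2+q^2\mathbb E\|n^r\|^2$ then yields

$$\|b^r\|_R^2\le\|e^r\|_R^2\le\frac{\sigma^2}{NK}+\beta\|n^r\|_R^2\le\frac{17\beta Y}{S}.$$

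In both cases, $\mathcal E\le33\beta Y/S$.

*Step 3: staleness.* Lemma 4 and $\nu_j\ge\frac14\omega^2(1-\omega)^{j-1}$ give

$$D_\omega\le\frac{32L}{\omega}\mathcal B+\frac{12L\ell}{\omega^2}X^2.$$

Lemma 6 gives $D_q\le(2\omega/p)D_\omega$. Since $1/(Sp)=\chi^2$ and $\beta\le\omega$, Lemma 7 and (4) imply

$$\frac\beta SD_q\le\chi^2\big(64\beta L\mathcal B+24L\ell X^2\big)\le28000\,\chi^2(\gamma\beta L+\gamma^2L\ell)\Psi\le28000\,c_0\Psi.$$

Finally, $33\cdot28000\,c_0\le1/100$. ∎

**Proof of Theorem 1.** Lemmas 8 and 9, together with $\gamma R=2c_0T/\lambda$, give

$$\Psi+\mathcal E\lesssim\frac{\lambda\Delta}{T}+\frac{\sigma^2}{SKm}.\tag{10}$$

Fix $r<R/2$ and $0\le j<m$. For every $w$, weak convexity gives

$$f(w)\ge f(x^{r+j})+\langle u^{r+j},w-x^{r+j}\rangle-\lambda\|w-x^r\|^2-\lambda\|x^r-x^{r+j}\|^2.$$

By the definition of $B$, this is equivalent to

$$f(x^r)-f(w)\le\langle u^{r+j},x^r-w\rangle+B(x^r,x^{r+j})+\lambda\|w-x^r\|^2.$$

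Average over $j$, subtract $2\lambda\|w-x^r\|^2$, and maximize over $w$. With $\tilde u^r=\frac1m\sum_{j<m}u^{r+j}$,

$$\mathrm{Gap}_\lambda(x^r)\le\frac{\|\tilde u^r\|^2}{4\lambda}+\frac1m\sum_{j=1}^{m-1}B(x^r,x^{r+j}).\tag{11}$$

Since $v^k=m(g^{k+1}-g^k)+g^k$,

$$\tilde u^r=g^{r+m}-g^r+\frac1m\sum_{j<m}\big(g^{r+j}-b^{r+j}-n^{r+j}\big).$$

All indices here are at most $R-1$, and the $n^k$ are martingale differences. Averaging over $\hat r$ therefore gives $\mathbb E\|\tilde u^{\hat r}\|^2\lesssim G^2+\mathcal E$.

For $j\le m$ we have $\nu_j\ge\beta^2/12$. So the last term of (11), evaluated at $\hat r$, has expectation at most
$$2\beta\sum_{j=1}^{m-1}B_j\le\frac{24\mathcal B}{\beta}\le\frac{24\Psi}{\lambda}.$$
Thus $\mathbb E\,\mathrm{Gap}_\lambda(\hat x)\lesssim(\Psi+\mathcal E)/\lambda$, and (10) completes the proof. ∎

### B.2 Restarted SCAFFOLD-AM

**Proof of Theorem 2.** Write $f^{(k)}=\frac1N\sum_if_i^{(k)}$. Every $f_i^{(k)}$ is $\ell$-weakly convex. It is also $9L$-smooth, because $4\sum_{j\le H}\lambda_j\le8L$. For $k\ge1$, the function $f^{(k)}$ is strongly convex with modulus at least $4\lambda_{k-1}-\mu\ge\lambda_k$. The regularizers add no noise. Hence Theorem 1 applies to each run, conditionally on the earlier runs.

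*Step 1: the gaps.* Let $\Delta_k=f^{(k)}(\hat x_k)-\inf f^{(k)}$ and $\epsilon_k^2=\lambda_k\mathbb E\Delta_{k+1}$. By construction, $\Delta_{k+1}$ equals $\mathrm{Gap}_{\lambda_k}(\hat x_{k+1})$ for the function $f^{(k)}$. Theorem 1 and (2) give

$$\epsilon_0^2\le2C_0\epsilon^2,\qquad\epsilon_k^2\le\frac{\epsilon_{k-1}^2}{4}+\frac{C_0\epsilon^2}{H^2}\quad(1\le k\le H).$$

Taking square roots and summing yields $\sum_{k=0}^H\epsilon_k\lesssim\epsilon$.

*Step 2: distances between outputs.* Fix $1\le k\le H$. Let $w^\star$ minimize $f^{(k)}$, and put $\delta=f^{(k)}(\hat x_{k+1})-f^{(k)}(w^\star)$. Strong convexity gives

$$\|\hat x_{k+1}-w^\star\|^2\le2\delta/\lambda_k,\qquad\|\hat x_k-w^\star\|^2\le2\Delta_k/\lambda_k.$$

Insert $w=\hat x_{k+1}+\frac18(w^\star-\hat x_{k+1})$ into the definition of the gap. By convexity, $\Delta_{k+1}\ge\delta/8-\delta/16=\delta/16$. Therefore

$$\lambda_k\|\hat x_{k+1}-\hat x_k\|\le\sqrt{32\lambda_k\Delta_{k+1}}+2\sqrt{\lambda_{k-1}\Delta_k}.$$

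*Step 3: the gradient.* We have

$$\nabla f(\hat x_{H+1})=\nabla f^{(H+1)}(\hat x_{H+1})-4\sum_{j=0}^H\lambda_j(\hat x_{H+1}-\hat x_{j+1}).$$

The first term has squared norm at most $18L\Delta_{H+1}\le36\lambda_H\Delta_{H+1}$. Since $\sum_{j<k}\lambda_j\le\lambda_k$, the second has norm at most $4\sum_{k=1}^H\lambda_k\|\hat x_{k+1}-\hat x_k\|$. Minkowski's inequality and Steps 1–2 give

$$\big(\mathbb E\|\nabla f(\hat x_{H+1})\|^2\big)^{1/2}\lesssim\sum_{k=0}^H\epsilon_k\lesssim\epsilon.$$

*Step 4: the cost.* We have $M(9L,2\lambda)\le M(9L,\lambda)/\sqrt2$ and $T_0\le2\mu\Delta/\epsilon^2$. Hence

$$\sum_{k=0}^H2m_kT_k\lesssim\frac{\mu\Delta}{\epsilon^2}\big(M(9L,\mu)+V\big)+H^3V.$$

Since $\mu M(9L,\mu)\lesssim\sqrt{L\mu}+\chi\sqrt{L\ell}$, this is (3). Each run starts with one sweep. If $S=N$, then $v^r=\frac1N\sum_iy_i^r$ does not depend on the sweep, so it can be omitted. ∎

## C Lower bound

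The notation in this appendix is independent of Appendices A and B. The construction follows the chain method of Carmon et al. (2020, 2021). It splits odd and even links between clients, as in Arjevani and Shamir (2015), and uses the gating idea of Peng et al. (2026).

Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[\frac12,\infty)$. Then $0\le\psi'\le1$ and $\psi''(0)=0$, and both $\psi''$ and $\psi'''$ are bounded.

There are $T$ layers, each containing $n$ chains of length $m$. The coordinates are $x_{k,i,j}$ for $k\le T$, $i\le n$ and $j\le m$. Put $y_{k,i,j}=\sqrt m\,x_{k,i,j}$ and

$$Q_k=\frac1{nm}\sum_{i,j}\psi'(y_{k,i,j}),\qquad\Gamma_k=\psi'(2Q_k-1),\qquad\Gamma_0=1.$$

The gate $\Gamma_k$ equals $0$ if $Q_k\le\frac12$ and equals $1$ if $Q_k\ge\frac34$. With the convention $y_{k,i,0}=\Gamma_{k-1}$, define the links and the objective by

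$$\Lambda_{k,i,j}=\frac1m\psi\big(m(y_{k,i,j-1}-y_{k,i,j})\big),\qquad h=\frac1n\sum_{k,i,j}\Lambda_{k,i,j}-\sum_{k=1}^T\Gamma_{k-1}.$$

We write $h$ as an average of $N$ local functions in two ways.

**Split A** ($m\ge2$, $n\le N/2$). Divide the clients into $2n$ groups $\mathcal C_{i,0},\mathcal C_{i,1}$, each of size at least $N/(4n)$. A client in $\mathcal C_{i,b}$ *owns* the links $(k,i,j)$ with $j\equiv b\pmod2$. Its function is

$$\frac{N}{n|\mathcal C_{i,b}|}\sum_k\sum_{j\equiv b}\Lambda_{k,i,j}-\sum_k\Gamma_{k-1}.$$

**Split B** ($m=1$, $n=N$, $N^{-1/2}\le a\le1$). Client $i$ *owns* the links $(k,i,1)$. Its function is

$$h+\varphi_i-\frac1N\sum_{i'}\varphi_{i'},\qquad\text{where}\quad\varphi_i=\frac1a\sum_k\psi(\Gamma_{k-1}-ay_{k,i,1}).$$

Gradients are exact in both splits.

**Lemma 10.** *We have $h(0)-\inf h\le T$. Moreover, $\|\nabla h(x)\|^2\ge\frac1{4n}$ whenever $Q_T<\frac34$.*

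*Proof.* The first claim follows from $h(0)=\psi(m)/m-1\le0$ and $h\ge-T$.

Let $k$ be the first layer with $Q_k<\frac34$, so that $\Gamma_{k-1}=1$. At least $n/4$ chains of this layer contain an entry $y_{k,i,j}<\frac12$. Each such chain has a link $j'$ with $y_{k,i,j'-1}-y_{k,i,j'}>\frac1{2m}$.

Sum $\partial h/\partial y_{k,i,j}$ over $j\ge j'$. The contributions of this chain's links telescope to $-1/n$. The contribution through $\Gamma_k$ is nonpositive: $\Gamma_k$ is nondecreasing in each coordinate, and $\psi'\le1$ makes $h$ nonincreasing in $\Gamma_k$. Thus
$$\sum_{j\ge j'}\frac{\partial h}{\partial x_{k,i,j}}\le-\frac{\sqrt m}{n}.$$
By Cauchy–Schwarz, this chain contributes at least $1/n^2$ to $\|\nabla h\|^2$. ∎

**Lemma 11.** *There is a universal $C_1$ such that the local Hessians have eigenvalues in $[-C_1/n,\,C_1m^2]$ in Split A, and in $[-C_1/(aN),\,C_1a]$ in Split B. In Split B, also $\|\nabla^2h\|\le C_1/N$.*

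*Proof.* Below, $C$ denotes universal constants. The gradient of $Q_k$ has $nm$ entries of size $O(1/(n\sqrt m))$. Its Hessian is diagonal with entries $O(1/n)$. Hence $\|\nabla\Gamma_k\|^2\le C/n$ and $\|\nabla^2\Gamma_k\|\le C/n$. Different gates depend on disjoint coordinates, so for $|\alpha_k|\le1$,

$$\sum_k\nabla\Gamma_k\nabla\Gamma_k^\top\preceq\frac CnI,\qquad\Big\|\sum_k\alpha_k\nabla^2\Gamma_k\Big\|\le\frac Cn.\tag{12}$$

For Split A, let $w=\nabla(y_{k,i,j-1}-y_{k,i,j})$. Then

$$\nabla^2\Lambda_{k,i,j}=m\psi''(\cdot)\,ww^\top+\mathbf 1\{j=1\}\psi'(\cdot)\nabla^2\Gamma_{k-1}.$$

The first term is positive semidefinite. For fixed $i$, we have $\sum_{k,j}ww^\top\preceq(4m+C/n)I$. The weight $N/(n|\mathcal C_{i,b}|)$ is at most $4$, so (12) gives the claim.

For Split B, let $\Pi_i$ project onto the coordinates $(k,i,1)$, $k\le T$. The same differentiation gives

$$-\frac{C}{aN}I\preceq\nabla^2\varphi_i\preceq\frac{C}{aN}I+Ca\Pi_i.$$

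Since $\sum_i\Pi_i=I$, the Hessian of $\frac1N\sum_i\varphi_i$ has norm at most $C/(aN)$. Applying this with $a=1$ and using (12) gives $\|\nabla^2h\|\le C/N$. The local bounds follow from $1/N\le1/(aN)\le a$. ∎

**Lemma 12.** *Let $s=\min\{S,n\}$. In either split, the output of a zero-respecting algorithm with $R\le(T-1)nm/(4s)$ rounds has $Q_T=0$, whatever the value of $K$.*

*Proof.* Call a coordinate *known* to a client if it was nonzero in an answer that the client has seen. Suppose the known coordinates form an initial segment of every chain. Consider a query and an unknown coordinate $(k,i,j)$.

This coordinate is zero, and so is its successor if it has one. Since $\psi'(0)=\psi''(0)=0$, neither $\Gamma_k$ nor the next link contributes to its partial derivative. In Split B, the remaining contributions for a client other than $i$ are $-\frac1N\psi'(\Gamma_{k-1})$ and $+\frac1N\psi'(\Gamma_{k-1})$, which cancel.

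In both splits, the query therefore reveals $(k,i,j)$ only if the client owns that link and $y_{k,i,j-1}>0$. By induction, known coordinates always form initial segments.

No client owns two consecutive links of a chain. Hence each chain grows by at most one coordinate per round, and only if one of its owners participates. Each client owns links in only one chain per layer. So each layer gains at most $s$ coordinates per round.

Let $r_k\ge0$ be the first round that reveals a coordinate of layer $k$. To reveal a coordinate of layer $k+1$, a client must know more than $nm/2$ coordinates of layer $k$. Thus
$$(r_{k+1}-r_k+1)s>nm/2.$$
During round $r_k$, no client knows more than $1\le nm/2$ of them, so $r_{k+1}>r_k$. These two facts give $r_{k+1}-r_k>nm/(4s)$. Hence layer $T$ is not reached in rounds $0,\dots,R-1$. ∎

**Proof of Theorem 3.** For $\zeta>0$, set
$$\theta=\frac{4\sqrt n\,\epsilon}{\zeta},\qquad T=\Big\lfloor\frac{\zeta\Delta}{16n\epsilon^2}\Big\rfloor,$$
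and replace each local function $h_i$ by $f_i(x)=\zeta\theta^2h_i(x/\theta)$. This multiplies Hessians by $\zeta$. By Lemma 10, the initial gap is at most $\Delta$, and $\|\nabla f\|^2\ge4\epsilon^2$ wherever the last layer vanishes. If $T\ge2$, Lemma 12 forces

$$R>\frac{(T-1)nm}{4s}\ge\frac{\zeta m\Delta}{192\,s\,\epsilon^2}.\tag{13}$$

In each case below, Lemma 11 verifies Assumptions 1 and 2. The condition on $\epsilon$ ensures $T\ge2$ when $c$ is small enough.

*The second term.* Use Split A with $n=1$, $m=\lceil2\sqrt{L/\mu}\rceil$ and $\zeta=\mu/(9C_1)$. Here $s=1$, so (13) gives $R\gtrsim\sqrt{L\mu}\Delta/\epsilon^2$.

*The third term.* Assume $\mu\ge\bar\mu$.

- If $L\ge N\ell$, then $\mu=\ell$. Use Split A with $n=\lfloor N/2\rfloor$, $m=\lceil2\sqrt{L/(N\ell)}\rceil$ and $\zeta=N\ell/(9C_1)$.
- If $L<N\ell$, use Split B with $a=\sqrt{L/(N\ell)}$ and $\zeta=\sqrt{NL\ell}/C_1$. Then $\|\nabla^2f\|\le\sqrt{L\ell/N}=\bar\mu\le\mu$.

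In both cases $\zeta m\gtrsim\sqrt{NL\ell}$ and $s\le S$. So (13) gives $R\gtrsim\sqrt{NL\ell}\,\Delta/(S\epsilon^2)$.

*The first term.* We use the bounded-variance lower bound of Arjevani et al. (2023). It states that, for $\epsilon^2\le c\mu\Delta$, a zero-respecting algorithm needs $\Omega(\mu\Delta\sigma^2/\epsilon^4)$ queries to guarantee $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ over all $\mu$-smooth functions with initial gap at most $\Delta$ and all unbiased oracles of variance at most $\sigma^2$.

Give every client the same such function and oracle. Assumptions 1–3 then hold, and $R$ rounds make at most $SKR$ queries. By Jensen's inequality, $R\gtrsim\mu\Delta\sigma^2/(SK\epsilon^4)$.

The largest of the three bounds is at least one third of their sum. ∎
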